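\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\nF}[1]{\lVert #1\rVert_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\onecolumn
\title{Sharp Antenna Thresholds for Outage Transmission and Common Randomness Generation over MIMO Slow Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Ezzine, Wiese, Deppe and Boche bounded the outage transmission capacity and the outage common randomness (CR) capacity of MIMO slow fading channels with arbitrary state distribution and a fixed number of antennas. We determine how fast the number of antennas may grow with the block-length $n$ before their upper bounds cease to be achievable. The receiver knows the state, the encoders are deterministic, and the outage constraint must be met without slack. We take the worst case over all channels whose upper bound on the transmission capacity is at least a fixed $C>0$. First, under the maximum error criterion, the rate $C$ is achievable with up to $n-O(n/\ln n)$ transmit antennas and any number of receive antennas, whereas no positive rate can be guaranteed with $n+1$ transmit antennas. Under the average error criterion and with $e^{n\kappa}$ transmit antennas, the same drop occurs at $\kappa=C$. Second, for a finite source $(X,Y)$, the guaranteed CR rate drops from the Ahlswede--Csisz\'ar value $F(C)$ to the value $F(0)$ that requires no communication. This happens at $\kappa=H(X)$ if there are $o(n)$ receive antennas, and at $\kappa=F(C)$, the CR capacity itself, if there are $\omega(n)$ receive antennas.
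\end{abstract}

\begin{IEEEkeywords}
Common randomness, outage capacity, compound MIMO Gaussian channels, large antenna arrays, universal codes
\end{IEEEkeywords}

\section{Introduction}
Two terminals that observe correlated sources can use a communication link to agree on a random variable. Such common randomness (CR) is a resource for several tasks, among them identification \cite{AD}. Ahlswede and Csisz\'ar \cite{AC} found the largest CR rate $F(\rho)$ that a one-way link of rate $\rho$ supports. Without a link, only the common information $F(0)$ of G\'acs and K\"orner \cite{GK} remains.

If the link is a slow fading channel, its quality is measured by the outage capacity \cite{OSW,Tel}: the terminals may fail on a set of channel states of probability at most $\eta$. Ezzine, Wiese, Deppe and Boche \cite{EWDB} treated multiple-input multiple-output (MIMO) channels with an arbitrary state distribution. They placed the outage transmission capacity between two numbers $l(\eta)\le u(\eta)$ and the outage CR capacity between $F(l(\eta))$ and $F(u(\eta))$. An earlier preprint of the same authors \cite{EWDB0} states the two upper bounds as the capacities. Both works apply a compound channel theorem in the manner of Root and Varaiya \cite{RV}. The numbers $N_T$ and $N_R$ of transmit and receive antennas are fixed, the set of $N_R\times N_T$ states is quantized, and the block-length $n$ is then taken large compared with $N_TN_R$. We ask how much of this dependence on the antennas is necessary.

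To our knowledge, the existing results do not answer this question. The finite block-length expansions of \cite{YDKP} and the universal lattice codes of \cite{CLB} are for fixed antenna numbers. The large-system analysis of \cite{HCP} lets the antenna numbers grow with $n$, but it assumes Rayleigh fading and averages the error probability over the state. The closest work is on space-time codes. The rank criterion \cite{TSC} shows that full diversity needs $n\ge N_T$. Tavildar and Viswanath \cite{TV} showed that the worst state not in outage is governed by the smallest singular values of the codeword differences, and codes with $n=N_T$ meet their criterion \cite{ESK}. This gives optimality at high signal-to-noise ratio, with $N_T$ fixed. At finite signal-to-noise ratio, the scheme of \cite{OE} is guaranteed to reach the capacity up to a gap that grows with $N_T$.

Our first contribution concerns message transmission. We fix $C>0$ and ask which rate can be guaranteed on all channels with $u(\eta)\ge C$ when $N_T$ and $N_R$ depend on $n$. For the maximum error probability, a block-length $n=(1+o(1))N_T$ suffices for every rate below $C$, however large $N_R$ is. This matches the obstruction given by the rank criterion. For the average error probability, the threshold is exponential and lies at $\frac1n\ln N_T=C$. These thresholds are due to the exact outage constraint. If a fixed slack in $\eta$ is allowed, the required block-length does not depend on the antennas at all.

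Our second contribution concerns CR generation, where the receive array matters as well. The guaranteed CR rate is $F(C)$ below a critical value of $\frac1n\ln N_T$ and $F(0)$ above it. If $N_R/n\to0$, the critical value is $H(X)$. Here the sender spends the entropy of its source on random beamforming, and the receiver learns the resulting channel from pilots. If $N_R/n\to\infty$, the critical value is $F(C)$. In that regime, only the randomness on which the terminals can agree protects them against the state. The converse for this case is the main technical result of the paper.

\textit{Paper Outline:} Section~\ref{sec:model} contains the model, the main results and two auxiliary theorems. The results on message transmission are proved in Sections~\ref{sec:max}--\ref{sec:slack}, and the result on CR generation in Section~\ref{sec:cr}. The auxiliary theorems are proved in Section~\ref{sec:aux}. Section~\ref{sec:concl} lists the cases that remain open.

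\textit{Notation:} Logarithms are natural. We write $\lVert\cdot\rVert$ for the operator norm, $\nF{\cdot}$ for the Frobenius norm, $\ip{\mb a}{\mb b}=\operatorname{Re}\tr(\mb a^H\mb b)$, and $\preceq$ for the positive semi-definite order. A standard Gaussian matrix has i.i.d.\ $\mc N_{\CC}(0,1)$ entries. The letter $\bxi$ always denotes such a matrix, of the appropriate size and independent of everything else. Markov chains are written $U-X-Y$. For any matrix $\mb h$, we put
\[
J(\mb h)=\ln\det(\mb I+\mb h\mb h^H).
\]

\section{System Model, Definitions and Results}\label{sec:model}
\subsection{System Model}
A channel consists of a power $P>0$ and a random state $\mb G\in\CC^{N_R\times N_T}$. An input $\mb t\in\CC^{N_T\times n}$ must satisfy $\nF{\mb t}^2\le nP$, and it produces the output $\mb Z=\mb G\mb t+\bxi$. The distribution of $\mb G$ is known at both ends, and its realization at the receiver only. Let $\mc Q_P$ be the set of positive semi-definite $N_T\times N_T$ matrices of trace at most $P$, and let $f(\mb g,\mb Q)=J(\mb g\mb Q^{1/2})$. The bounds of \cite{EWDB} are
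\[
l(\eta)=\sup\Big\{R:\inf_{\mb Q\in\mc Q_P}\PP[f(\mb G,\mb Q)<R]<\eta\Big\},\qquad
u(\eta)=\sup\Big\{R:\inf_{\mb Q\in\mc Q_P}\PP[f(\mb G,\mb Q)<R]\le\eta\Big\}.
\]

For CR generation, the sender observes $X^n$ and the receiver observes $Y^n$. The pairs $(X_i,Y_i)$ are i.i.d.\ with a fixed distribution $P_{XY}$ on a finite set $\mc X\times\mc Y$, and they are independent of $\mb G$. For $\rho\ge0$, let
\[
F(\rho)=\max\{I(U;X):\ U-X-Y,\ I(U;X)-I(U;Y)\le\rho\}.
\]
This function is continuous and non-decreasing, it satisfies $\min\{\rho,H(X)\}\le F(\rho)\le H(X)$, and the CR rate $F(0)$ is achievable without communication \cite{AC}.

\begin{definition}
A code $\Gamma$ of size $M$ is a list of inputs $\mb t_1,\dots,\mb t_M$. We denote by $e(\Gamma,\mb g)$ and $\bar e(\Gamma,\mb g)$ the infimum, over all decoders, of its maximum and its average error probability in the state $\mb g$.
\end{definition}

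\begin{definition}
A CR protocol consists of a function $K=\Phi(X^n)$ and an input $\Lambda(X^n)$. Its disagreement probability in the state $\mb g$ is
$e_{\mathrm{CR}}(\mb g)=\min_\Psi\PP[K\ne\Psi(Y^n,\mb g\Lambda(X^n)+\bxi)]$.
\end{definition}

As in \cite{EWDB}, the terminals have no further randomness. The cardinality condition of \cite{EWDB} holds automatically, because $K$ takes at most $|\mc X|^n$ values.

\begin{definition}\label{def:cap}
Fix $0\le\eta<1$, $C>0$ and antenna numbers $N_T=N_T(n)$, $N_R=N_R(n)$. A sequence of channels is \emph{admissible} if its $n$-th member has these antenna numbers and satisfies $u(\eta)\ge C$. A rate $R$ is achievable for the sequence if, for all $\theta,\delta>0$ and all large $n$, the $n$-th channel has a code of block-length $n$ with
\begin{equation}\label{eq:ach}
\tfrac1n\ln M\ge R-\delta,\qquad \PP[e(\Gamma,\mb G)\le\theta]\ge1-\eta .
\end{equation}
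The \emph{guaranteed capacity} $C_{\max}$ is the supremum of the rates that are achievable for every admissible sequence. We define $C_{\mathrm{av}}$ in the same way with $\bar e$ in place of $e$, and $C_{\mathrm{CR}}$ with $H(K)$ and $e_{\mathrm{CR}}$ in place of $\ln M$ and $e$.
\end{definition}

Codes and protocols may depend on the state distribution. All our negative results use the following example.

\begin{definition}\label{def:test}
The \emph{test channel} has $P=N_T$. With probability $\eta$, its state is $\mb 0$. Otherwise, its state is a standard Gaussian matrix, multiplied by the positive scalar that puts it into the set
\[
\mc G=\{\mb g\in\CC^{N_R\times N_T}:J(\mb g)=C\}.
\]
\end{definition}

\subsection{Main Results}
\begin{theorem}\label{thm:max}
Let $N_R$ be arbitrary. If
\[
N_T\le n-(8C+20)\frac{n}{\ln n}
\]
for all large $n$, then $C_{\max}=C$. If $N_T>n$ for infinitely many $n$, then $C_{\max}=0$.
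\end{theorem}

In Theorems~\ref{thm:av} and \ref{thm:cr}, we assume that $\kappa=\lim_{n\to\infty}\frac1n\ln N_T$ exists in $[0,\infty]$.

\begin{theorem}\label{thm:av}
Let $N_R$ be arbitrary. Then $C_{\mathrm{av}}=C$ if $\kappa<C$, and $C_{\mathrm{av}}=0$ if $\kappa>C$.
\end{theorem}

\begin{theorem}\label{thm:slack}
Let $0<R<C$, $\theta>0$ and $0<s\le\eta$. There is an $n_0$, depending only on $R,C,\theta,s$, such that for $n\ge n_0$ every channel with $u(\eta-s)\ge C$ has a code with $M\ge e^{nR}$ and $\PP[e(\Gamma,\mb G)\le\theta]\ge1-\eta$.
\end{theorem}

\begin{theorem}\label{thm:cr}
For every finite source $P_{XY}$, the following statements hold.
\begin{enumerate}
\item If $\kappa<F(C)$, then $C_{\mathrm{CR}}=F(C)$ for arbitrary $N_R$.
\item If $\kappa<H(X)$ and $N_R/n\to0$, then $C_{\mathrm{CR}}=F(C)$.
\item If $\kappa>H(X)$, then $C_{\mathrm{CR}}=F(0)$ for arbitrary $N_R$.
\item If $\kappa>F(C)$ and $N_R/n\to\infty$, then $C_{\mathrm{CR}}=F(0)$.
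\end{enumerate}
\end{theorem}

\begin{remark}
Let $\eta>0$. Since $l(\eta)=\sup_{0<s\le\eta}u(\eta-s)$, Theorem~\ref{thm:slack} is a form of the lower bound of \cite{EWDB} that is free of the antenna numbers. The test channel has $l(\eta)=0$ and $u(\eta)=C$ by Lemma~\ref{lem:test}. Below the thresholds, its largest achievable rates are the upper bounds $u(\eta)$ and $F(u(\eta))$. Above the thresholds, they are the lower bounds $l(\eta)$ and $F(l(\eta))$. The gap in \cite{EWDB} therefore cannot be closed uniformly in the number of antennas. For $\eta=0$, the test channel amounts to the compound channel with state set $\mc G$.
\end{remark}

\begin{remark}
Let $X$ be a uniform bit, and let $Y$ be $X$ erased with probability $1/2$. Then $F(\rho)=\min\{2\rho,\ln2\}$. For $C<\frac12\ln2$, the three critical exponents $C$, $F(C)=2C$ and $H(X)=\ln2$ are distinct. For $C<\kappa<2C$, the test channel supports no positive transmission rate, yet it raises the CR rate from $0$ to the full value $2C$.
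\end{remark}

\subsection{Auxiliary Results}
The first auxiliary theorem reduces any number of receive antennas to a bounded number.

\begin{theorem}\label{thm:red}
Let $0<C_1<C_2$. There is an integer $r$, depending only on $C_1$ and $C_2$, with the following property. Let $N\ge1$, put
\begin{equation}\label{eq:H}
\mc H=\{\mb h\in\CC^{r\times N}:J(\mb h)=C_1\},
\end{equation}
and let $\mb h_*$ be any matrix with $N$ columns and $J(\mb h_*)\ge C_2$. Let $0<\alpha\le1$.
\begin{enumerate}
\item There are $\mb h_i\in\mc H$ and a probability vector $(p_i)$ with $\sum_ip_i\mb h_i^H\mb h_i\preceq\mb h_*^H\mb h_*$.
\item Let $K$ and $Y'$ be finite-valued random variables, let $K$ take at most $M$ values, and let $\mb w_k\in\CC^{N\times n}$. Suppose that, for every $\mb h\in\mc H$, one can recover $K$ from $(Y',\mb h\mb w_K+\bxi)$ with error probability at most $\alpha$. Then one can recover $K$ from $(Y',\mb h_*\mb w_K+\bxi)$ with error probability at most $\alpha\ln(eM/\alpha)$.
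\item If a code $\Gamma$ of size $M$ has $e(\Gamma,\mb h)\le\alpha$ for all $\mb h\in\mc H$, then $e(\Gamma,\mb h_*)\le2\alpha\ln(eM/\alpha)$.
\end{enumerate}
\end{theorem}

The second provides a single code for all sufficiently strong states.

\begin{theorem}\label{thm:code}
Let $0<R<C'$. There are $c>0$ and $n_0$, depending only on $R$ and $C'$, with the following property. Let $n\ge n_0$ and $1\le N\le n-(8C'+20)n/\ln n$, and put
\[
\epsilon=\exp\Big(-\frac{(2C'+5)n}{n-N}\Big)\ge n^{-1/4}.
\]
Then there is a code $\Gamma$ of $M=\lceil e^{nR}\rceil$ matrices $\mb w_m\in\CC^{N\times n}$ with $\mb w_m\mb w_m^H=n\mb I$ such that $e(\Gamma,\mb h)\le\exp(-c\epsilon^2n)$ for every matrix $\mb h$ with $N$ columns and $J(\mb h)\ge C'$.
\end{theorem}

We also use the following standard facts.
\begin{itemize}
\item[(F1)] For $0\le\lambda\le1$, concavity gives $J(\sqrt\lambda\,\mb h)\ge\lambda J(\mb h)$. On matrices with $r$ rows or $r$ columns, $|J(\mb h)-J(\mb h')|\le\sqrt r\,\nF{\mb h-\mb h'}$, since $\ln(1+x^2)$ is $1$-Lipschitz. On $\mc H$, we have $C_1\le\nF{\mb h}^2\le e^{C_1}$.

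\item[(F2)] The distributions of $\mb s+\bxi$ and $\mb s'+\bxi$ are within total variation $\nF{\mb s-\mb s'}$. Hence the error probabilities of every decoder, and so $e$, $\bar e$ and $e_{\mathrm{CR}}$, are Lipschitz in the state. The Lipschitz constant is at most the largest operator norm of an input. In particular, nearly optimal decoders can be chosen piecewise constant in the state. By the Cauchy--Schwarz inequality, every measurable set $\mc B$ satisfies
\begin{equation}\label{eq:cs}
\PP[\mb s+\bxi\in\mc B]\le\PP[\mb s'+\bxi\in\mc B]^{1/2}\exp(\nF{\mb s-\mb s'}^2).
\end{equation}

\item[(F3)] Any subset of a Frobenius ball of radius $a$ in $\CC^{r\times N}$ contains a $\nu$-net with at most $(1+2a/\nu)^{2rN}$ points.

\item[(F4)] If $\mb a$ is standard Gaussian with $m$ columns, $\mb b$ is fixed and $0<\gamma<1$, then
\[
\PP\big[\,|\nF{\mb b\mb a}^2-m\nF{\mb b}^2|>\gamma m\nF{\mb b}^2\,\big]\le2e^{-m\gamma^2/6}.
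\]
For a single row $\mb b$, this is the Chernoff bound for $m$ exponential variables. By Jensen's inequality, the same bound on the moment generating function holds for several rows.

\item[(F5)] If $C'<u(\eta)$, then some $\mb Q\in\mc Q_P$ has $\PP[f(\mb G,\mb Q)\ge C']\ge1-\eta$ (see also \cite[Lemma~1]{EWDB0}). Indeed, $\mb Q\mapsto\PP[f(\mb G,\mb Q)<R]$ is lower semi-continuous by Fatou's lemma, so it attains its infimum on the compact set $\mc Q_P$.

\item[(F6)] If $U$ is finite-valued and $U-X^n-Y^n$, then
\[
\tfrac1nI(U;X^n)\le F\big(\tfrac1n[I(U;X^n)-I(U;Y^n)]\big).
\]
This is the single-letterization of \cite{AC}. It follows from \cite[Lemma~17.12]{CK} with the auxiliary variable $(U,X^{i-1},Y_{i+1}^n,i)$, where $i$ is uniform. For $K=\Phi(X^n)$, it reads $\frac1nH(K)\le F(\frac1nH(K|Y^n))$.
\end{itemize}
Finally, for $\mb h\in\mc H$ and $\boldsymbol\Theta=\mb I+\mb h\mb h^H$, we define the information density
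\[
i_{\mb h}(\mb w,\mb z)=nC_1-\nF{\mb z-\mb h\mb w}^2+\nF{\boldsymbol\Theta^{-1/2}\mb z}^2 .
\]
For a standard Gaussian $\mb a$ and every $\mb z$, we have $\EE\exp i_{\mb h}(\mb a,\mb z)=1$, and therefore
\begin{equation}\label{eq:markov}
\PP[i_{\mb h}(\mb a,\mb z)>v]\le e^{-v}.
\end{equation}

\section{Proof of Theorem \ref{thm:max}}\label{sec:max}
\subsection{Direct Proof}
Let $0<R<C'<C$, and take $\mb Q$ from (F5). Apply Theorem~\ref{thm:code} with $N=N_T$ and send $\mb t_m=\mb Q^{1/2}\mb w_m$. Then $\nF{\mb t_m}^2=n\tr\mb Q\le nP$. The maximum error probability is at most $e^{-c\sqrt n}$ whenever $J(\mb G\mb Q^{1/2})\ge C'$, and this event has probability at least $1-\eta$. Hence $C_{\max}\ge C$.

\subsection{Converse Proof}
The next two lemmas serve all three converses.

\begin{lemma}\label{lem:upper}
For all antenna numbers, $C_{\max}\le C_{\mathrm{av}}\le C$ and $F(0)\le C_{\mathrm{CR}}\le F(C)$.
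\end{lemma}
\begin{proof}
A deterministic state of rank one with capacity $C$ is admissible. In this state, the mutual information between input and output is at most $nC$. Fano's inequality gives $C_{\mathrm{av}}\le C$ and $H(K|Y^n)\le nC+\ln2+\theta n\ln|\mc X|$. By (F6) and the continuity of $F$, we get $C_{\mathrm{CR}}\le F(C)$. The rate $F(0)$ does not need the channel.
\end{proof}

\begin{lemma}\label{lem:test}
The test channel has $u(\eta)=C$, and $l(\eta)=0$ if $\eta>0$. Let $\theta<1/2$. If a code with $M\ge2$ meets the outage condition in \eqref{eq:ach} on this channel, for $e$ or for $\bar e$, then that error probability is at most $\theta$ in every state $\mb g\in\mc G$. The same holds for a protocol and $e_{\mathrm{CR}}$.
\end{lemma}
\begin{proof}
Every non-empty relatively open subset of $\mc G$ has positive probability. The choice $\mb Q=\mb I$ shows that $u(\eta)\ge C$. Every $\mb Q\in\mc Q_P$ has an eigenvalue at most $1$, and a rank-one state $\mb g\in\mc G$ aligned with the corresponding eigenvector has
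\begin{equation}\label{eq:weak}
f(\mb g,\mb Q)\le C.
\end{equation}
So $\PP[f(\mb G,\mb Q)<R]>\eta$ for $R>C$. The infimum over $\mb Q$ is attained, and hence $u(\eta)=C$. The probability $\PP[f(\mb G,\mb Q)<R]$ is zero for $R\le0$ and at least $\eta$ for $R>0$, which gives $l(\eta)=0$.

If the error probability in the state $\mb 0$ exceeds $\theta$, that state uses up the permitted outage. The error probability is then at most $\theta$ almost everywhere on $\mc G$, and by continuity everywhere on $\mc G$. For codes with $M\ge2$, this is always the case. For a protocol with $e_{\mathrm{CR}}(\mb 0)\le\theta$, the receiver can ignore the channel output in every state.
\end{proof}

Now let $N_T>n$ and $M\ge2$. The matrix $\mb t_1-\mb t_2$ has a non-zero left null vector, as in the rank criterion \cite{TSC}. So some rank-one $\mb g\in\mc G$ satisfies $\mb g\mb t_1=\mb g\mb t_2$, and $e(\Gamma,\mb g)\ge1/2$. By Lemma~\ref{lem:test}, the code violates \eqref{eq:ach} on the test channel for every $\theta<1/2$. Together with Lemma~\ref{lem:upper}, this proves Theorem~\ref{thm:max}.

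\section{Proof of Theorem \ref{thm:av}}\label{sec:av}
\subsection{Direct Proof}
We allow side information at the receiver, because Section~\ref{sec:cr} needs it. Consider finite-valued pairs $(K,Y')$, indexed by $n$, where $K\in\{0\}\cup\mc K$, $0\notin\mc K$ and $\ln|\mc K|=O(n)$. We call them \emph{$(\rho,\mu)$-regular} if there are lists $\mc L(y)\subseteq\mc K$ and a constant $c>0$ such that, for large $n$,
\[
\max_y|\mc L(y)|\le e^{n\rho},\qquad \PP[K\notin\mc L(Y')]\le e^{-cn},\qquad \max_{k\in\mc K}\PP[K=k]\le e^{-n\mu}.
\]

\begin{lemma}\label{lem:list}
Let $(K,Y')$ be $(\rho,\mu)$-regular with $0\le\rho<C$ and $\mu>\kappa$. For every admissible sequence, there are inputs $\mb t_k$ such that $K$ can be recovered from $(Y',\mb g\mb t_K+\bxi)$ with error probability $O(1/n)$, uniformly over a set of states $\mb g$ of probability at least $1-\eta$.
\end{lemma}
\begin{proof}
Choose $\rho<R_1<C_1<C_2<C'<C$ and $0<\gamma<1$ with $C'/(1+\gamma)\ge C_2$. Take $\mb Q$ from (F5), and $\mc H$ from \eqref{eq:H} with $N=N_T$. For $k\in\mc K$, draw independent standard Gaussian matrices $\mb a_k\in\CC^{N\times n}$. Put $\mb w_k=\mb a_k$ if
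\[
\nF{\mb Q^{1/2}\mb a_k}^2\le(1+\gamma)nP\quad\text{and}\quad\nF{\mb a_k}^2\le(1+\gamma)nN,
\]
and $\mb w_k=\mb 0$ otherwise. Put $\mb w_0=\mb 0$. The inputs $\mb t_k=(1+\gamma)^{-1/2}\mb Q^{1/2}\mb w_k$ meet the power constraint.

For $\mb h\in\mc H$, let $e_{\mb h}$ be the smallest probability of error in recovering $K$ from $Y'$ and $\mb Z=\mb h\mb w_K+\bxi$. To bound its mean, consider the decoder that looks for a unique $k\in\mc L(Y')$ with $i_{\mb h}(\mb a_k,\mb Z)>nR_1$. It errs only if one of the following events occurs:
\begin{itemize}
\item $K\notin\mc L(Y')$;
\item $K\in\mc K$, and $\mb w_K\ne\mb a_K$ or $i_{\mb h}(\mb a_K,\mb h\mb a_K+\bxi)\le nR_1$;
\item an element of $\mc L(Y')$ other than $K$ passes the test.
\end{itemize}
The variable $i_{\mb h}(\mb a_k,\mb h\mb a_k+\bxi)-nC_1$ is a difference of the squared norms of two standard Gaussian $r\times n$ matrices. So the second event has exponentially small probability by (F4). The third has probability at most $e^{n(\rho-R_1)}$ by \eqref{eq:markov}. Thus $\EE e_{\mb h}\le n^{-2}$ for large $n$, uniformly on $\mc H$.

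As in Ahlswede's elimination technique \cite{Ahl}, we now use doubly exponential concentration. Changing $\mb w_k$ changes $e_{\mb h}$ by at most $\PP[K=k]$, and $\sum_{k\in\mc K}\PP[K=k]^2\le e^{-n\mu}$. The bounded differences inequality \cite{McD} gives
\[
\PP[e_{\mb h}>2n^{-2}]\le\exp(-2n^{-4}e^{n\mu}).
\]
By (F3), $\mc H$ has an $(n^3N)^{-1}$-net with at most $\exp(e^{n\kappa+o(n)})$ points. As $\mu>\kappa$, some realization has $e_{\mb h}\le2n^{-2}$ on the whole net. By (F2), it has $e_{\mb h}\le3n^{-2}$ on $\mc H$. By part 2 of Theorem~\ref{thm:red}, the error probability is $O(1/n)$ for every $\mb h_*$ with $J(\mb h_*)\ge C_2$. By (F1), this includes $\mb h_*=(1+\gamma)^{-1/2}\mb g\mb Q^{1/2}$ whenever $f(\mb g,\mb Q)\ge C'$.
\end{proof}

Let $\kappa<R<\rho<C$. A uniform message on $\lceil e^{nR}\rceil$ values, with constant $Y'$, is $(\rho,R)$-regular. Lemmas~\ref{lem:list} and \ref{lem:upper} give $C_{\mathrm{av}}=C$.

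\subsection{Converse Proof}
Let $\kappa>C$, and choose $\theta<1/2$ with $C/(1-\theta)<\kappa$. Suppose that a code with $M\ge2$ meets the outage condition for $\bar e$ on the test channel. By Lemma~\ref{lem:test}, $\bar e(\Gamma,\mb g)\le\theta$ on $\mc G$. Apply \eqref{eq:weak} to $\mb Q=\frac1{nM}\sum_m\mb t_m\mb t_m^H$. In the resulting state, the mutual information between message and output is at most $nf(\mb g,\mb Q)\le nC$. Fano's inequality gives $(1-\theta)\ln M\le nC+\ln2$, so $nM<N_T$ for large $n$. The columns of all codewords then span a proper subspace of $\CC^{N_T}$, and some rank-one $\mb g'\in\mc G$ annihilates them. This gives $\bar e(\Gamma,\mb g')=1-1/M>\theta$, a contradiction. Hence $C_{\mathrm{av}}=0$.

\section{Proof of Theorem \ref{thm:slack}}\label{sec:slack}
We replace the transmit array by $d$ random beams. Fix $0<C_1<C_2$, $0<\gamma<1$ and $\mb Q\in\mc Q_P$, and take $r$ and $\mc H$ from Theorem~\ref{thm:red} with $N=N_T$. Let $\mb V'\in\CC^{N\times d}$ have i.i.d.\ $\mc N_{\CC}(0,1/d)$ entries. Put
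\begin{equation}\label{eq:V}
\mb V=\mb V'\quad\text{if }\nF{\mb Q^{1/2}\mb V'}^2\le(1+\gamma)P\text{ and }\nF{\mb V'}^2\le(1+\gamma)N,\qquad\mb V=\mb 0\quad\text{otherwise}.
\end{equation}
Define the deficit $\Delta(\mb h,\mb v)=\max\{C_1-J(\mb h\mb v),0\}$.

\begin{lemma}\label{lem:beam}
For $\mb h\in\mc H$, we have $\EE\Delta(\mb h,\mb V)\le\delta_d:=C_1(rd^{-1/2}+4e^{-d\gamma^2/6})$. If $\mb h_*$, $\mb h_i$ and $p_i$ are as in part 1 of Theorem~\ref{thm:red}, then $\Delta(\mb h_*,\mb v)\le\sum_ip_i\Delta(\mb h_i,\mb v)$ for every $\mb v$.
\end{lemma}
\begin{proof}
The matrix $\mb h\mb V'$ is distributed as $(\mb h\mb h^H)^{1/2}\mb W$, where $\mb W\in\CC^{r\times d}$ has i.i.d.\ $\mc N_{\CC}(0,1/d)$ entries. Put $\zeta=\nF{\mb W\mb W^H-\mb I}$. Then $\mb W\mb W^H\succeq(1-\zeta)\mb I$, so the deficit is at most $C_1\zeta$ by (F1). We have $\EE\zeta^2=r^2/d$, and $\PP[\mb V\ne\mb V']\le4e^{-d\gamma^2/6}$ by (F4). This proves the first claim. The second holds because $J(\mb h\mb v)=\ln\det(\mb I+\mb v^H\mb h^H\mb h\mb v)$ is concave and non-decreasing in $\mb h^H\mb h$.
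\end{proof}

Choose $R<C_0<C_1<C_2<C'<C$, then $\gamma$ with $C'/(1+\gamma)\ge C_2$, and then $d$ with $\delta_d/(C_1-C_0)\le s$. These choices do not depend on the channel. By (F5) and (F1), there is a $\mb Q$ such that $\mb h_*=(1+\gamma)^{-1/2}\mb G\mb Q^{1/2}$ has $J(\mb h_*)\ge C_2$ with probability at least $1-\eta+s$. By Lemma~\ref{lem:beam}, Markov's inequality and Fubini's theorem, some realization $\mb v$ of $\mb V$ satisfies
\[
\PP[J(\mb h_*)\ge C_2,\ J(\mb h_*\mb v)<C_0]\le s.
\]
Hence $\PP[J(\mb h_*\mb v)\ge C_0]\ge1-\eta$. Take the code of Theorem~\ref{thm:code} for the pair $R<C_0$ and $N=d$, and send $(1+\gamma)^{-1/2}\mb Q^{1/2}\mb v\mb w_m$. These inputs meet the power constraint by \eqref{eq:V}. The block-length needed for error probability $\theta$ depends only on $R$, $C_0$, $d$ and $\theta$. This proves Theorem~\ref{thm:slack}.

\section{Proof of Theorem \ref{thm:cr}}\label{sec:cr}
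By Lemma~\ref{lem:upper}, we need lower bounds in parts 1 and 2, and upper bounds in parts 3 and 4. We may assume that $P_X$ has full support.

\subsection{Direct Proof for Arbitrary $N_R$}
We use the quantizer of \cite{AC} in the following form.

\begin{lemma}\label{lem:quant}
If $\rho>0$ and $0\le\mu<F(\rho)$, then there are functions $K=\Phi(X^n)$ such that $(K,Y^n)$ is $(\rho,\mu)$-regular. In particular, $H(K)\ge n\mu-o(n)$.
\end{lemma}
\begin{proof}
By continuity of $F$, there are $U-X-Y$ and $\delta>0$ with $I(U;X)\ge\mu+\delta$ and $I(U;X)-I(U;Y)\le\rho-3\delta$. We use the standard estimates for typical sequences \cite{CK}, with small fixed tolerances. There is a set $\mc K$ of at most $e^{n(I(U;X)+\delta)}$ sequences that contains a jointly typical partner for each typical $x\in\mc X^n$. Let $\Phi(x)$ be such a partner, and let $\Phi(x)=0$ for atypical $x$. A fixed sequence is jointly typical with $X^n$ with probability at most $e^{-n(I(U;X)-\delta)}\le e^{-n\mu}$.

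Let $\mc L'(y)$ consist of the members of $\mc K$ that are jointly typical with $y$. By the Markov condition, $K\in\mc L'(Y^n)$ except with exponentially small probability. Moreover,
\[
\EE|\mc L'(Y^n)|\le|\mc K|e^{-n(I(U;Y)-\delta)}\le e^{n(\rho-\delta)}.
\]
Put $\mc L(y)=\mc L'(y)$ if $|\mc L'(y)|\le e^{n\rho}$, and $\mc L(y)=\emptyset$ otherwise. The second case has probability at most $e^{-n\delta}$.
\end{proof}

If $\kappa<\mu<F(C)$, choose $0<\rho<C$ with $\mu<F(\rho)$. By Lemmas~\ref{lem:quant} and \ref{lem:list}, the protocol with $\Lambda(X^n)=\mb t_K$ achieves the rate $\mu$. This proves part 1.

\subsection{Direct Proof for $N_R=o(n)$}
Let $\kappa<\mu_1<H(X)$ and $\theta>0$. Choose
\[
0<\rho<R<R'<C_0<C_1<C_2<C'<C,\qquad 0\le\mu<F(\rho),
\]
then $0<\gamma<1$ with $C'/(1+\gamma)^2\ge C_2$, and then $d$ with $2\delta_d/(C_1-C_0)\le\theta/2$. Take $\mb Q$ from (F5). The matrix $\mb h_*=(1+\gamma)^{-1}\mb G\mb Q^{1/2}$ has $J(\mb h_*)\ge C_2$ with probability at least $1-\eta$.

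\subsubsection{Choice of the beams}
The set $\mc T=\{x:P_X^n(x)\le e^{-n\mu_1}\}$ has probability $1-o(1)$. For $x\in\mc T$, draw independent copies $\mb V_x$ of the matrix \eqref{eq:V}. Put $\mb V_x=\mb 0$ for the other $x$, and define
\[
\bar\Delta(\mb h)=\sum_xP_X^n(x)\Delta(\mb h,\mb V_x).
\]
For $\mb h\in\mc H$, the mean of $\bar\Delta(\mb h)$ is at most $\delta_d+o(1)$. By Hoeffding's inequality, $\bar\Delta(\mb h)$ exceeds its mean by more than $1/n$ with probability at most $\exp(-2e^{n\mu_1}/(nC_1)^2)$. By (F1), $\bar\Delta$ is $\sqrt{2rN}$-Lipschitz on $\mc H$. An $(nN)^{-1}$-net of $\mc H$ needs at most $\exp(e^{n\kappa+o(n)})$ points. So, for large $n$, we can fix a realization with $\bar\Delta\le2\delta_d$ on $\mc H$. By Lemma~\ref{lem:beam}, $\bar\Delta(\mb h_*)\le2\delta_d$ whenever $J(\mb h_*)\ge C_2$. In every such state, Markov's inequality shows that the $N_R\times d$ matrix $\mb B=\mb h_*\mb V_{X^n}$ satisfies
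\begin{equation}\label{eq:B}
\PP[J(\mb B)<C_0]\le\theta/2.
\end{equation}

\subsubsection{The protocol}
Take the code $(\mb w_m)$ of Theorem~\ref{thm:code} for the pair $R<R'$, with $N=d$ and block-length $n-d$. Here $\epsilon$ is bounded away from zero. So, for some $c>0$, every matrix $\mb b$ with $J(\mb b)\ge R'$ has a decoder with maximum error probability at most $e^{-cn}$.

Take $K$ and $\mc L$ from Lemma~\ref{lem:quant}. By random binning, there is a map $k\mapsto m(k)\in\{1,\dots,M\}$ for which the probability that $\mc L(Y^n)$ contains some $k\ne K$ with $m(k)=m(K)$ is at most $e^{n\rho}/M=o(1)$. It therefore suffices to convey $m(K)$. The sender transmits
\[
\Lambda(X^n)=(1+\gamma)^{-1}\mb Q^{1/2}\mb V_{X^n}\big[\sqrt{\gamma n}\,\mb I_d,\ \mb w_{m(K)}\big].
\]
The energy of this input is $(1+\gamma)^{-2}(\gamma n+n-d)\nF{\mb Q^{1/2}\mb V_{X^n}}^2\le nP$.

\subsubsection{Error analysis}
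Fix a state and a value of $X^n$ with $J(\mb B)\ge C_0$. The first $d$ output columns, divided by $\sqrt{\gamma n}$, form an estimate $\hat{\mb B}$ with $\EE\nF{\hat{\mb B}-\mb B}^2=dN_R/(\gamma n)$. Hence $\nF{\hat{\mb B}-\mb B}\le\nu_n:=(N_R/n)^{1/4}$ with probability $1-o(1)$. In that case, (F1) gives $J(\hat{\mb B})\ge R'$ for large $n$. The receiver applies the decoder for $\hat{\mb B}$ to the remaining columns, whose noise is independent of $\hat{\mb B}$. By \eqref{eq:cs}, it errs with probability at most $\exp(-cn/2+n\nu_n^2)=o(1)$. These estimates are uniform in the state and in $X^n$. With \eqref{eq:B}, we get $e_{\mathrm{CR}}\le\theta/2+o(1)$ whenever $J(\mb h_*)\ge C_2$. Since $\mu$ can be arbitrarily close to $F(C)$, part 2 follows.

\subsection{Converse Proof for Arbitrary $N_R$}
Let $H(X)<\mu_1<\kappa$ and $\theta<1/2$. Consider a protocol that meets the outage condition on the test channel. There is a set $\mc T\subseteq\mc X^n$ of probability $1-o(1)$ with $|\mc T|\le e^{n\mu_1}$. For large $n$ we have $n|\mc T|<N_T$, so some rank-one $\mb g\in\mc G$ satisfies $\mb g\Lambda(x)=\mb 0$ for all $x\in\mc T$. By Lemma~\ref{lem:test},
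\[
e_{\mathrm{CR}}(\mb 0)\le e_{\mathrm{CR}}(\mb g)+\PP[X^n\notin\mc T]\le\theta+o(1).
\]
Fano's inequality and (F6) give $\frac1nH(K)\le F(\theta\ln|\mc X|+o(1))$. Letting $\theta\to0$ proves part 3.

\begin{remark}
The protocols of \cite{EWDB,EWDB0} send a bin index through a transmission code. A protocol of this kind with code rate below $C$ has at most $e^{nC}$ inputs. By the same argument, it is limited to $F(0)$ on the test channel as soon as $\kappa>C$. Part 1 avoids this by giving each value of $K$ its own input.
\end{remark}

\subsection{Converse Proof for $N_R/n\to\infty$}
For $F(C)<\kappa<H(X)$, the inputs may span $\CC^{N_T}$, and no state need annihilate them. Instead, we find a state in which the received signal is spread over so many dimensions that the receiver cannot estimate any fixed fraction of it. We begin with a stable version of (F6).

\begin{lemma}\label{lem:stable}
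For every $\varepsilon>0$, there is a $\delta>0$ such that the following holds for all $n$ and all $\rho\ge0$. Let $U$ be finite-valued, and let $\tilde X\in\mc X^n$ and $\tilde Y\in\mc Y^n$ satisfy
\[
D(P_{\tilde X}\|P_X^n)\le\delta n,\qquad D(P_{\tilde Y|\tilde XU}\|P_{Y|X}^n|P_{\tilde XU})\le\delta n,\qquad I(U;\tilde X)-I(U;\tilde Y)\le n\rho.
\]
Then $I(U;\tilde X)\le n(F(\rho+\varepsilon)+\varepsilon)$.
\end{lemma}
\begin{proof}
By Marton's inequality \cite{Mar}, a distribution at divergence $D$ from a product distribution can be coupled with it so that the expected fraction of differing coordinates is at most $\sqrt{D/n}$. Couple $\tilde X$ in this way with $X^n\sim P_X^n$. Given $(U,\tilde X)$, couple $\tilde Y$ with $\hat Y\sim P_{Y|X}^n(\cdot|\tilde X)$. Let $X^n$ be conditionally independent of $(U,\tilde Y,\hat Y)$ given $\tilde X$. Put $Y_i=\hat Y_i$ if $X_i=\tilde X_i$, and otherwise draw $Y_i$ afresh from $P_{Y|X}(\cdot|X_i)$.

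Given $(U,\tilde X,X^n)$, the sequence $Y^n$ has the distribution $P_{Y|X}^n(\cdot|X^n)$. So $(X^n,Y^n)\sim P_{XY}^n$ and $U-X^n-Y^n$. On average, $X^n$ differs from $\tilde X$, and $Y^n$ from $\tilde Y$, in a fraction at most $2\sqrt\delta$ of the coordinates. For small $\delta$, Fano's inequality in each coordinate gives
\[
|I(U;\tilde X)-I(U;X^n)|\le\max\{H(\tilde X|X^n),H(X^n|\tilde X)\}\le n\varepsilon/2,
\]
and the same bound holds for $\tilde Y$ and $Y^n$. Now apply (F6).
\end{proof}

The next lemma is the central step. Its proof iterates a Markov operator, as Arora, Barak and Steurer \cite{ABS} did to relate large eigenvalues to small-set expansion. It then conditions on an event of constant probability, as in the change-of-measure converses of \cite{TW}.

\begin{lemma}\label{lem:noest}
Let $\rho>0$ and $F(\rho)<\kappa'<\infty$. For each $n$, let $\mb s$ and $\tau$ be matrix-valued functions on $\mc X^n$, of any dimensions, such that for all $x$ and all matrices $\mb b$
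\begin{equation}\label{eq:flat}
\nF{\mb s(x)}^2\le n\rho,\qquad\nF{\tau(x)}\le1,\qquad\EE\ip{\mb b}{\tau(X^n)}^2\le e^{-n\kappa'}\nF{\mb b}^2 .
\end{equation}
Let $\mb Z=\mb s(X^n)+\bxi$. Then $q_n:=\EE\nF{\EE[\tau(X^n)|Y^n,\mb Z]}^2\to0$.
\end{lemma}
\begin{proof}
Suppose that $q_n\ge q>0$ along a subsequence, and consider large $n$ in this subsequence. Choose $\varepsilon>0$ and an integer $t\ge1$ with
\[
a:=F(\rho+3\varepsilon)+\varepsilon<\kappa',\qquad t\varepsilon>\ln|\mc X| .
\]
Form the Markov chain
\[
X^{(0)}-(Y^{(0)},\mb Z^{(0)})-X^{(1)}-(Y^{(1)},\mb Z^{(1)})-\cdots-X^{(t)},
\]
in which $(X^{(j)},Y^{(j)},\mb Z^{(j)})$ and $(X^{(j+1)},Y^{(j)},\mb Z^{(j)})$ are both distributed as $(X^n,Y^n,\mb Z)$. The transition operator of $(X^{(j)})$ maps $\phi$ to $\EE[\EE[\phi(X^n)|Y^n,\mb Z]\,|\,X^n]$. It is a positive semi-definite contraction on $L^2(P_X^n)$. The spectral measure of $\tau$, summed over its entries, has mass at most $1$ and first moment $q_n$. By Jensen's inequality,
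\[
\EE\ip{\tau(X^{(0)})}{\tau(X^{(t)})}\ge q^t .
\]
Put $p=q^t/2$. The inner product is at most $1$, so the event $\mc E=\{\ip{\tau(X^{(0)})}{\tau(X^{(t)})}\ge p\}$ has probability at least $p$.

Let $\tilde\PP=\PP[\,\cdot\,|\mc E]$ and $D_0=\ln(1/p)$, which does not depend on $n$. Then $D(\tilde\PP\|\PP)\le D_0$. By the chain rule, the divergence between any marginal or conditional distribution under $\tilde\PP$ and its counterpart under $\PP$, averaged under $\tilde\PP$, is also at most $D_0$. In particular, a conditional mutual information that vanishes under $\PP$ is at most $D_0$ under $\tilde\PP$. From now on, all mutual informations refer to $\tilde\PP$. Put $U=X^{(0)}$ and $I_j=I(U;X^{(j)})$.

By \eqref{eq:flat} and Markov's inequality, for each $x$ the set $\{x':\ip{\tau(x)}{\tau(x')}\ge p\}$ has $P_X^n$-measure at most $p^{-2}e^{-n\kappa'}$. Under $\tilde\PP$ and given $U=x$, the variable $X^{(t)}$ lies in this set. Therefore
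\begin{equation}\label{eq:end}
I_t=D(\tilde P_{X^{(t)}|U}\|P_X^n|\tilde P_U)-D(\tilde P_{X^{(t)}}\|P_X^n)\ge n\kappa'-3D_0 .
\end{equation}
The Markov property under $\PP$ gives, for $j<t$,
\begin{align}
I_{j+1}&\le I_j+D_0,\label{eq:mono}\\
I_{j+1}&\le I(U;Y^{(j)})+I(U;\mb Z^{(j)}|Y^{(j)})+D_0.\label{eq:step}
\end{align}
Write $\mb s_j=\mb s(X^{(j)})$. Under $\PP$, the logarithm of the conditional density of $\mb Z^{(j)}$ given $(U,X^{(j)},Y^{(j)})$, relative to the distribution of $\bxi$, is $\nF{\mb s_j}^2+2\ip{\mb s_j}{\mb Z^{(j)}-\mb s_j}$. The second summand has second moment at most $2n\rho$ under $\PP$, so its mean under $\tilde\PP$ is at most $\sqrt{2n\rho}/p$. Using the distribution of $\bxi$ as the reference output distribution, we obtain
\begin{equation}\label{eq:chan}
I(U;\mb Z^{(j)}|Y^{(j)})\le I(U,X^{(j)},Y^{(j)};\mb Z^{(j)})\le D_0+n\rho+\sqrt{2n\rho}/p .
\end{equation}

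For large $n$, the triple $(U,X^{(j)},Y^{(j)})$ under $\tilde\PP$ meets both divergence conditions of Lemma~\ref{lem:stable}. So $I_j>na$ implies $I_j-I(U;Y^{(j)})>n(\rho+2\varepsilon)$. By \eqref{eq:step} and \eqref{eq:chan}, this in turn implies $I_{j+1}\le I_j-n\varepsilon$. Since $I_0\le n\ln|\mc X|<tn\varepsilon$, it cannot happen for all $j<t$. Hence $I_j\le na$ for some $j<t$, and \eqref{eq:mono} gives $I_t\le na+tD_0$. As $a<\kappa'$, this contradicts \eqref{eq:end} for large $n$.
\end{proof}

We next construct the state, using a random projection of Johnson--Lindenstrauss type \cite{JL}.

\begin{lemma}\label{lem:state}
Let $N_R/n\to\infty$, $N=N_T\to\infty$ and $\rho'>C$, and put $\gamma_n=(n/N_R)^{1/4}$. For large $n$ and every map $\Lambda:\mc X^n\to\CC^{N\times n}$ with $\nF{\Lambda(x)}^2\le nN$, there are a state $\mb g\in\mc G$, a number $0<\beta\le\rho'$ and a function $\tau$ such that, for all $x$, $x'$ and $\mb b$,
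\begin{gather}
\nF{\tau(x)}\le1,\qquad\EE\ip{\mb b}{\tau(X^n)}^2\le\frac{n^2}{N}\nF{\mb b}^2,\label{eq:tau}\\
\big|\ip{\mb g\Lambda(x)}{\mb g\Lambda(x')}-n\beta\ip{\tau(x)}{\tau(x')}\big|\le n\beta\gamma_n.\label{eq:jl}
\end{gather}
\end{lemma}
\begin{proof}
The matrix $\boldsymbol\Sigma=\EE[\Lambda(X^n)\Lambda(X^n)^H]$ has trace at most $nN$. Let $\boldsymbol\Pi$ be the projection onto its eigenvectors with eigenvalue at most $n^2$. Its rank is $N'\ge N(1-1/n)$. Put $\tau(x)=\boldsymbol\Pi\Lambda(x)/\sqrt{nN}$. Then $\nF{\tau(x)}\le1$, and each column $\tau_i$ of $\tau(X^n)$ satisfies $\EE[\tau_i\tau_i^H]\preceq(n/N)\mb I$. If $\mb b_i$ are the columns of $\mb b$, then $\ip{\mb b}{\tau}^2\le n\sum_i|\mb b_i^H\tau_i|^2$. This gives \eqref{eq:tau}.

Let $\mb A\in\CC^{N_R\times N}$ have i.i.d.\ $\mc N_{\CC}(0,1/N_R)$ entries, and put $\mb g_0=\sqrt{\rho'/N}\,\mb A\boldsymbol\Pi$. Then $\mb g_0\Lambda(x)=\sqrt{n\rho'}\,\mb A\tau(x)$. By the transposed form of (F4), $\tr(\mb g_0\mb g_0^H)\to\rho'$ in probability. The second moment of a complex Wishart matrix gives
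\[
\EE\tr\big((\mb g_0\mb g_0^H)^2\big)=\frac{\rho'^2N'(N_R+N')}{N^2N_R}\le\rho'^2\Big(\frac1N+\frac1{N_R}\Big)\to0 .
\]
Since $\ln(1+\lambda)\ge\lambda-\lambda^2/2$, we have $J(\mb g_0)\ge C$ with probability $1-o(1)$.

Again by (F4), multiplication by $\mb A$ preserves the squared norms of all matrices $\tau(x)\pm\tau(x')$ within a factor $1\pm\gamma_n$, except with probability at most
\[
4|\mc X|^{2n}\exp\big(-\sqrt{nN_R}/6\big)=o(1).
\]
By polarization, it then preserves all inner products $\ip{\tau(x)}{\tau(x')}$ up to an error of $\gamma_n$. Fix an $\mb A$ with both properties. Choose $0<\lambda\le1$ with $J(\sqrt\lambda\,\mb g_0)=C$, and put $\mb g=\sqrt\lambda\,\mb g_0$ and $\beta=\lambda\rho'$.
\end{proof}

We can now prove part 4. Choose $C<\rho'<\rho$ and $\kappa'$ with $F(\rho)<\kappa'<\kappa$. Let $\theta<1/2$, and consider protocols that meet the outage condition on the test channel for all large $n$. Take $\mb g$ and $\tau$ from Lemma~\ref{lem:state}, and put
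\[
\mb s(x)=\mb g\Lambda(x),\qquad\mb S=\mb s(X^n),\qquad\mb Z=\mb S+\bxi,\qquad O=(Y^n,\mb Z).
\]
By Lemma~\ref{lem:test}, some function $L$ of $O$ satisfies $\PP[K\ne L]\le\theta$. By \eqref{eq:tau} and \eqref{eq:jl}, the conditions \eqref{eq:flat} hold for large $n$. Let $X'$ be a conditionally independent copy of $X^n$ given $O$. Then \eqref{eq:jl} and Lemma~\ref{lem:noest} yield
\begin{equation}\label{eq:blind}
\EE\nF{\EE[\mb S|O]}^2=\EE\ip{\mb s(X^n)}{\mb s(X')}\le n\beta(q_n+\gamma_n)=o(n).
\end{equation}

For every finite-valued random matrix $\mb S'$, the Gaussian logarithmic Sobolev inequality \cite{Gro} states that
\[
D(P_{\mb S'+\bxi}\|P_{\bxi})\le\tfrac14\,\EE\nF{\nabla\ln\ell(\mb S'+\bxi)}^2=\EE\nF{\EE[\mb S'|\mb S'+\bxi]}^2 .
\]
Here $\ell(\mb z)=\EE\exp(2\ip{\mb z}{\mb S'}-\nF{\mb S'}^2)$ is the density ratio, and each real noise coordinate has variance $1/2$. Put $\phi(K,O)=\EE[\mb S|K,O]$, and let $\phi$ be zero on impossible arguments, so that $\nF{\phi}\le\sqrt{n\rho}$ everywhere. Then
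\begin{align*}
I(K;\mb Z|Y^n)&\le D(P_{\mb Z|KY^n}\|P_{\bxi}|P_{KY^n})\\
&\overset{(a)}{\le}\EE\nF{\phi(K,O)}^2=\EE\ip{\mb S}{\phi(K,O)}\\
&\overset{(b)}{\le}\EE\ip{\mb S}{\phi(L,O)}+2\theta n\rho\\
&\overset{(c)}{=}\EE\ip{\EE[\mb S|O]}{\phi(L,O)}+2\theta n\rho\\
&\overset{(d)}{\le}o(n)+2\theta n\rho .
\end{align*}
Step $(a)$ is the logarithmic Sobolev inequality, applied conditionally on $(K,Y^n)$. Step $(b)$ uses $\PP[K\ne L]\le\theta$, step $(c)$ uses that $L$ is a function of $O$, and step $(d)$ uses \eqref{eq:blind} and the Cauchy--Schwarz inequality.

Fano's inequality gives $H(K|O)\le\ln2+\theta n\ln|\mc X|$. Adding the two bounds, we get $H(K|Y^n)\le n\theta(2\rho+\ln|\mc X|)+o(n)$. By (F6),
\[
\limsup_{n\to\infty}\tfrac1nH(K)\le F\big(\theta(2\rho+\ln|\mc X|)\big).
\]
Letting $\theta\to0$ gives $C_{\mathrm{CR}}\le F(0)$, and Theorem~\ref{thm:cr} is proved.

\section{Proof of Theorems \ref{thm:red} and \ref{thm:code}}\label{sec:aux}
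\subsection{Proof of Theorem \ref{thm:red}}
Choose $\lambda_0>0$ so small that $\beta=\ln(1+\lambda_0)/\lambda_0$ satisfies $\beta C_2-\lambda_0\ge C_1$. Put $r=\lceil C_2/\ln(1+\lambda_0)\rceil$.

\subsubsection{Decomposition}
For part 1, we may scale $\mb h_*$ down so that $J(\mb h_*)=C_2$. Call an eigenvalue $\lambda$ of $\mb h_*^H\mb h_*$ small if $\lambda<\lambda_0$, and large otherwise. Let $\sigma$ be the sum of the small eigenvalues, and let $a$ be the sum of $\ln(1+\lambda)$ over the large ones. Since $\beta\lambda\le\ln(1+\lambda)\le\lambda$ on $[0,\lambda_0]$, we have
\[
a+\beta\sigma\le C_2\le a+\sigma .
\]
Put $k=\lfloor\sigma/\lambda_0\rfloor$. The vector of small eigenvalues, divided by $\lambda_0$, lies in the unit cube and has coordinate sum at least $k$. It therefore dominates a convex combination of $0$--$1$ vectors with exactly $k$ ones. For each such vector, replace the small eigenvalues by $\lambda_0$ times that vector, keeping the eigenvectors and the large eigenvalues. This gives matrices $\mb A_i$ with $\sum_ip_i\mb A_i\preceq\mb h_*^H\mb h_*$ and
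\[
C_1\le\beta C_2-\lambda_0\le a+k\lambda_0\beta=\ln\det(\mb I+\mb A_i)\le C_2 .
\]
All non-zero eigenvalues of $\mb A_i$ are at least $\lambda_0$, so its rank is at most $r$. After scaling $\mb A_i$ down, we can write it as $\mb h_i^H\mb h_i$ with $\mb h_i\in\mc H$. This proves part 1. All these Gram matrices are diagonal in one orthonormal basis.

\subsubsection{Average error probability}
The entropy $H(K|Y',\mb h\mb w_K+\bxi)$ depends on $\mb h$ only through $\mb h^H\mb h$. When this matrix is diagonal in a fixed basis, the channel consists of parallel real Gaussian channels whose signal-to-noise ratios are linear in the eigenvalues. We use the following result of Payar\'o and Palomar \cite{PP}. Let $(S_j)$ be a finite-valued real random vector, and let $Z_j=\sqrt{s_j}S_j+N_j$ with independent standard normal noise. Then the mutual information between $(S_j)$ and $(Z_j)$ is concave in the vector $(s_j)$. Indeed, its Hessian has the entries $-\frac12\EE[\operatorname{cov}(S_i,S_j|Z)^2]$, and is negative semi-definite by Schur's product theorem. The mutual information is also non-decreasing in each $s_j$.

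We apply this result conditionally on $Y'$, and then use Fano's inequality:
\[
H(K|Y',\mb h_*\mb w_K+\bxi)\le\sum_ip_iH(K|Y',\mb h_i\mb w_K+\bxi)\le\alpha\ln(eM/\alpha).
\]
Every probability vector $\pi$ satisfies $1-\max_k\pi_k\le-\ln\max_k\pi_k\le H(\pi)$. So the error probability of the maximum a posteriori decoder is at most the conditional entropy. This proves part 2.

\subsubsection{Maximum error probability}
The hypothesis of part 2, with constant $Y'$, holds for every prior on the messages. The error vectors of randomized decoders form a convex subset of $\mathbb R^M$. By the minimax theorem, the infimum of their maximum error probabilities in the state $\mb h_*$ is at most $\alpha\ln(eM/\alpha)$. Given a randomized decoder, output the message to which it assigns probability above $1/2$, if there is one. This deterministic rule at most doubles each error probability, which proves part 3.

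\subsection{Proof of Theorem \ref{thm:code}}
Choose $R<R_1<C_1<C'$, and take $r$ and $\mc H$ from Theorem~\ref{thm:red} with $C_2=C'$. The positive constants $c_1,c_2,\dots$ below, and the meaning of ``large $n$'', depend only on these choices. Draw $\mb w_1,\dots,\mb w_M$ independently from the unitarily invariant distribution on $\{\mb w\in\CC^{N\times n}:\mb w\mb w^H=n\mb I\}$.

\subsubsection{Auxiliary lemmas}
Guided by the smallest singular value criterion of \cite{TV}, we call a pair $(\mb w,\mb w')$ \emph{close} if $\lVert\mb v(\mb w-\mb w')\rVert<\epsilon\sqrt n$ for some unit row vector $\mb v$.

\begin{lemma}\label{lem:close}
For large $n$, the probability that two of the codewords are close is at most $(81/e^5)^n$, which tends to zero.
\end{lemma}
\begin{proof}
Take an $\epsilon$-net of the unit sphere of $\CC^N$ with at most $(3/\epsilon)^{2N}$ points. Since $\lVert\mb w-\mb w'\rVert\le2\sqrt n$, a close pair has $\lVert\mb v(\mb w-\mb w')\rVert<3\epsilon\sqrt n$ at some point $\mb v$ of the net. For fixed $\mb v$, the vectors $\mb v\mb w/\sqrt n$ and $\mb v\mb w'/\sqrt n$ are independent and uniform on the unit sphere of $\mathbb R^{2n}$. A cap of Euclidean radius $3\epsilon<1$ on that sphere has measure at most $(3\epsilon)^{2n-1}$. So a given pair is close with probability at most
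\[
(3/\epsilon)^{2N}(3\epsilon)^{2n-1}\le81^n\epsilon^{n-N}=81^ne^{-(2C'+5)n}.
\]
For large $n$, there are at most $e^{2nC'}$ pairs.
\end{proof}

\begin{lemma}\label{lem:dens}
There are $c_1,c_2,c_3$ such that the following holds for large $n$ and all $\mb h\in\mc H$.
\begin{enumerate}
\item Let $\mb w\mb w^H=n\mb I$ and $\mb Z=\mb h\mb w+\bxi$. Then the event $\mc A=\{i_{\mb h}(\mb w,\mb Z)>nR_1,\ \nF{\mb Z}\le c_1\sqrt n\}$ has probability at least $1-e^{-c_2n}$.
\item Let $\nF{\mb z}\le c_1\sqrt n$, and let $\mb w'$ be a random codeword. Then $\PP[i_{\mb h}(\mb w',\mb z)>nR_1]\le2\exp(-nR_1+c_3\sqrt n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\mb D=\mb I-\boldsymbol\Theta^{-1}$, so that $\tr\mb D\le r$. Since $\mb w\mb w^H=n\mb I$, we have
\[
i_{\mb h}(\mb w,\mb Z)-nC_1=\big(n\tr\mb D-\nF{\mb D^{1/2}\bxi}^2\big)+2\ip{\boldsymbol\Theta^{-1}\mb h\mb w}{\bxi}.
\]
The first term is controlled by (F4). The second is a centered Gaussian variable of variance at most $nr/2$. Also, $\nF{\mb Z}\le\sqrt{ne^{C_1}}+\nF{\bxi}$, where $\bxi$ has size $r\times n$. This proves the first claim.

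For the second claim, write $\mb h=\mb h_0\mb E$, where $\mb E$ has $r'\le\min\{r,N\}$ orthonormal rows. Then $\mb E\mb w'$ is distributed as $\mb y=(\mb a\mb a^H/n)^{-1/2}\mb a$, where $\mb a$ is standard Gaussian of size $r'\times n$. By unitary invariance, $\mb y$ is independent of $\mb a\mb a^H$. Moreover,
\[
\nF{\mb a-\mb y}^2=n\nF{(\mb a\mb a^H/n)^{1/2}-\mb I}^2\le n\nF{\mb a\mb a^H/n-\mb I}^2,
\]
and the right-hand side has mean $r'^2$. So, given $\mb y$, we have $\nF{\mb a-\mb y}^2\le2r^2$ with probability at least $1/2$. In that case, $\nF{\mb z-\mb h_0\mb a}^2$ and $\nF{\mb z-\mb h_0\mb y}^2$ differ by at most $c_3\sqrt n$. The matrix $\mb h_0\mb a$ is distributed as $\mb h$ times a standard Gaussian matrix. The claim now follows from \eqref{eq:markov} with $v=nR_1-c_3\sqrt n$.
\end{proof}

\subsubsection{Selection of the code}
For $\mb h\in\mc H$, put $\psi_{\mb h}(\mb w,\mb w')=0$ if the pair is close. Otherwise, put
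\[
\psi_{\mb h}(\mb w,\mb w')=\PP\big[\mc A\text{ occurs and }\nF{\mb Z-\mb h\mb w'}\le\nF{\mb Z-\mb h\mb w}\big],
\]
where $\mb Z=\mb h\mb w+\bxi$ and the probability is over the noise. If no two codewords are close, the maximum likelihood decoder errs on the message $m$ with probability at most
\begin{equation}\label{eq:ml}
e^{-c_2n}+\Sigma_{m,\mb h},\qquad\text{where }\ \Sigma_{m,\mb h}=\sum_{m'\ne m}\psi_{\mb h}(\mb w_m,\mb w_{m'}).
\end{equation}

A pair that is not close has $\nF{\mb h(\mb w-\mb w')}^2\ge\epsilon^2n\nF{\mb h}^2\ge C_1\epsilon^2n$. The Gaussian bound on the pairwise error probability therefore gives
\[
0\le\psi_{\mb h}\le b:=\exp(-C_1\epsilon^2n/4).
\]
The event that defines $\psi_{\mb h}$ implies $i_{\mb h}(\mb w',\mb Z)>nR_1$. By Lemma~\ref{lem:dens} and $R<R_1$, we get $\EE[\Sigma_{m,\mb h}|\mb w_m]\le e^{-c_4n}$ for large $n$. Given $\mb w_m$, the summands are independent. Since $e^x\le1+2x$ on $[0,1]$, we have $\EE\exp(\Sigma_{m,\mb h}/b)\le\exp(2e^{-c_4n}/b)$, and hence
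\[
\PP\big[\Sigma_{m,\mb h}>2e^{-c_4n}+n^3b\big]\le e^{-n^3}.
\]

By (F3) and $N\le n$, the set $\mc H$ has an $e^{-n}$-net with $e^{O(n^2)}$ points. We take a union bound over this net and the $M$ messages, and use Lemma~\ref{lem:close}. For large $n$, this gives a code without close pairs in which $\Sigma_{m,\mb h}\le2e^{-c_4n}+n^3b$ for all $m$ and all $\mb h$ in the net. By \eqref{eq:ml} and (F2), every $\mb h\in\mc H$ satisfies
\[
e(\Gamma,\mb h)\le e^{-c_2n}+2e^{-c_4n}+n^3b+\sqrt n\,e^{-n}\le\exp(-c_5\epsilon^2n),
\]
where we used $\sqrt n\le\epsilon^2n\le n$. Part 3 of Theorem~\ref{thm:red} extends this bound to all $\mb h$ with $J(\mb h)\ge C'$, at the cost of a factor $O(n)$. Theorem~\ref{thm:code} follows with $c=c_5/2$.

\section{Conclusion and Discussion}\label{sec:concl}
We determined how many antennas the upper bounds of \cite{EWDB} tolerate at a fixed rate, for deterministic encoders and in the worst case over the state distribution. Under the maximum error criterion, the transmit array can be almost as large as the block-length, and no larger. Under the average error criterion and for CR generation, it can be exponentially large. These exponential thresholds are not meant as design regimes. They show that the three tasks differ in how much randomness they can set against the state: the message, the whole source if $N_R/n\to0$, or only the CR itself if $N_R/n\to\infty$.

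Three cases remain open. The first is the window $n-(8C+20)n/\ln n<N_T\le n$ in Theorem~\ref{thm:max}. For $N_T=n$, a positive rate would require exponentially many square matrices whose differences all have a large smallest singular value. The second is the behavior when $\kappa$ equals a critical exponent. The third is the range $F(C)<\kappa<H(X)$ with $N_R$ proportional to $n$. There, neither the pilots nor the random projection are accurate enough for our proofs, and we do not know whether rates strictly between $F(0)$ and $F(C)$ occur.

\begin{thebibliography}{99}
\bibitem{AD} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, 1989.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography. Part II: CR capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~1, 1998.
\bibitem{GK} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, 1973.
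\bibitem{OSW} L. H. Ozarow, S. Shamai, and A. D. Wyner, ``Information theoretic considerations for cellular mobile radio,'' \emph{IEEE Trans. Veh. Technol.}, vol.~43, no.~2, 1994.
\bibitem{Tel} E. Telatar, ``Capacity of multi-antenna Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol.~10, no.~6, 1999.
\bibitem{EWDB} R. Ezzine, M. Wiese, C. Deppe, and H. Boche, ``Message transmission and common randomness generation over MIMO slow fading channels with arbitrary channel state distribution,'' arXiv:2210.11932, 2022.
\bibitem{EWDB0} R. Ezzine, M. Wiese, C. Deppe, and H. Boche, ``Outage common randomness capacity characterization of multiple-antenna slow fading channels,'' arXiv:2105.06451, 2021.
\bibitem{RV} W. L. Root and P. P. Varaiya, ``Capacity of classes of Gaussian channels,'' \emph{SIAM J. Appl. Math.}, vol.~16, no.~6, 1968.
\bibitem{YDKP} W. Yang, G. Durisi, T. Koch, and Y. Polyanskiy, ``Quasi-static multiple-antenna fading channels at finite blocklength,'' arXiv:1311.2012, 2013.
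\bibitem{CLB} A. Campello, C. Ling, and J.-C. Belfiore, ``Universal lattice codes for MIMO channels,'' arXiv:1603.09263, 2016.
\bibitem{HCP} J. Hoydis, R. Couillet, and P. Piantanida, ``The second-order coding rate of the MIMO Rayleigh block-fading channel,'' arXiv:1303.3400, 2013.
\bibitem{TSC} V. Tarokh, N. Seshadri, and A. R. Calderbank, ``Space-time codes for high data rate wireless communication: Performance criterion and code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~2, 1998.
\bibitem{TV} S. Tavildar and P. Viswanath, ``Approximately universal codes over slow fading channels,'' arXiv:cs/0512017, 2005.
\bibitem{ESK} P. Elia, B. A. Sethuraman, and P. V. Kumar, ``Perfect space-time codes with minimum and non-minimum delay for any number of antennas,'' arXiv:cs/0512023, 2005.
\bibitem{OE} O. Ordentlich and U. Erez, ``Precoded integer-forcing universally achieves the MIMO capacity to within a constant gap,'' arXiv:1301.6393, 2013.
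\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{Ahl} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, 1978.
\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.
\bibitem{Mar} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, 1986.
\bibitem{ABS} S. Arora, B. Barak, and D. Steurer, ``Subexponential algorithms for unique games and related problems,'' \emph{J. ACM}, vol.~62, no.~5, 2015.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.
\bibitem{JL} W. B. Johnson and J. Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol.~26, 1984.
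\bibitem{Gro} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol.~97, no.~4, 1975.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' arXiv:0903.1945, 2009.
\end{thebibliography}
\end{document}
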